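# Safe Backstepping from Open-Loop Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping with Control Lyapunov Functions (CLFs) and Control Barrier Functions (CBFs) lifts a smooth, safe and stabilizing top-level controller through layers whose input matrices have full row rank. The resulting safe set lies over every safe top-level state. We characterize when such a safe set exists. Consider a smooth control-affine system with a convex input set, at least one lower-level state, and a compact target strictly inside the constraint. For a compact top-level safe set with regular boundary, a compatible CLF-CBF pair whose compact safe set projects onto it exists if and only if two conditions hold: the target is locally stabilizable by smooth feedback, and over each safe top-level state there starts a strictly safe open-loop trajectory converging to the target. No top-level feedback, rank condition or triangular structure is needed. With at least two lower-level states, a single smooth static controller succeeds, over *every* top-level state, from almost all lower-level states that admit such a trajectory. The results allow input bounds, unstable internal dynamics and bounded obstacles. The certificates are valid on a neighborhood of their safe set and are not given in closed form.

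## I. Introduction

CBFs turn a state constraint into a pointwise condition on the input [2]. When the constraint involves only the top level of a layered system, the input may be absent from that condition, and a barrier function for the full state has to be constructed. High-order CBFs [3] and rectified CBFs [4] do so by differentiating the constraint.

Taylor, Ong, Molnar and Ames [1] use backstepping instead. Their main result starts from a twice continuously differentiable top-level controller that is both safe and stabilizing. It produces a Lyapunov function and a barrier function for the cascade whose inequalities can be met by the same input. The lower layer must have an input matrix of full row rank, and the input is unconstrained. Later work enlarges the safe set [5], treats unmatched disturbances [6], and extends the safety construction to partially feedback linearizable systems [7] and to quadrotor-like systems [8]. These extensions still begin with a smooth top-level controller. Converse theorems for joint safety and stability [9], [10] begin with a suitable feedback, or a compatible pair, for the full system.

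The need for a top-level controller is a real restriction. With a bounded obstacle, no locally Lipschitz controller safely stabilizes the top level from all safe states. One usually accepts a set of states that do not converge [11] or uses hybrid feedback [12]. Yet the conclusion of [1] only places *some* certified full states over each top-level state, and the obstruction does not rule this out.

We show that open-loop feasibility and local smooth stabilizability are exactly what this conclusion requires. Throughout, the dynamics are smooth and control-affine, the input set is convex, the target lies strictly inside the constraint, and trajectories on the boundary must move strictly inward.

- Sections III and IV enlarge the region of attraction of a local smooth stabilizer until it meets every fiber that contains a feasible state. Here a fiber is the set of full states with a given top-level state. If fibers have dimension at least two, the region contains almost all feasible states of every fiber (Theorem 1).
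- Section V gives the main result, a necessary and sufficient condition for compatible CLF-CBF pairs over compact sets of top-level states (Theorem 2). For locally smoothly stabilizable strict-feedback systems with full-rank layers and unconstrained inputs, it reduces to open-loop feasibility of the top level. Internal dynamics of linear growth are allowed and may be unstable (Theorem 3).
- Section VI treats obstacle avoidance and a cart-pole under arbitrarily small input bounds. It also shows that, with a bounded obstacle, no safe set containing the graph of a continuous virtual controller can give the same guarantee.

Growing a region of attraction backward along trajectories is the idea behind sequential composition [13] and patchy feedback [14], [15], which produce discontinuous controllers. The closest result we know is that of Rifford [16]. It stabilizes asymptotically controllable control-affine systems from an open dense set, without state constraints, by feedback that is smooth away from the origin. A dense set, or even a set of full measure, can miss entire fibers. Our main technical step, Lemma 2, controls the loss on all fibers at once.

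## II. Background

Consider the system

$$\dot z=f(z)+g(z)u,\qquad z=(x,\xi)\in\mathbb R^n\times\mathbb R^p,\quad u\in U, \tag{1}$$

where $n,p\ge1$, the functions $f,g$ are smooth ($C^\infty$), and $U\subseteq\mathbb R^m$ is nonempty and convex. Write $N=n+p$ and $\pi(x,\xi)=x$. For an input value $u$ or a controller $k$, write $F_u=f+gu$ and $F_k=f+gk$. The fiber of $E\subseteq\mathbb R^N$ over $x$ is $E_x=\{\xi:(x,\xi)\in E\}$, and $\operatorname{vol}$ denotes Lebesgue measure on $\mathbb R^p$.

The top-level safe set is $\mathcal C_0=\{x:h_0(x)\ge0\}$, where $h_0$ is $C^1$ with nonzero gradient on its zero set. We also regard $h_0$ as a function of $z$. The target $\mathcal T\subset\mathbb R^N$ is a nonempty compact set on which $h_0>0$. The main case is $\mathcal T=\{0\}$, and larger targets cover practical stability.

### A. Control Lyapunov and Barrier Functions

**Definition 1.** A *certificate* consists of an open set $\mathcal D\supset\mathcal T$, smooth maps $k:\mathcal D\to U$ and $V:\mathcal D\to[0,\infty)$, and a $C^1$ function $h:\mathcal D\to\mathbb R$ such that:

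1. $V$ vanishes exactly on $\mathcal T$, and $h>0$ on $\mathcal T$;
2. the *safe set* $\mathcal C=\{z\in\mathcal D:h(z)\ge0\}$ is compact, and $\pi(\mathcal C)\subseteq\mathcal C_0$;
3. for some extended class $\mathcal K_\infty$ function $\alpha$,

$$L_{F_k}V<0\ \text{ on }\mathcal D\setminus\mathcal T,\qquad L_{F_k}h>-\alpha(h)\ \text{ on }\mathcal D. \tag{2}$$

Thus $V$ is a CLF, $h$ is a CBF, and their inequalities are jointly satisfiable in $U$. Under $k$, or any other locally Lipschitz controller satisfying (2), the set $\mathcal C$ is forward invariant, and $\mathcal T$ is asymptotically stable and attracts all of $\mathcal C$.

We use the following converse Lyapunov theorem.

**Lemma 1** ([17]). *Let $F$ be a smooth vector field on an open set $G$, and let $\mathcal T\subset G$ be compact and locally asymptotically stable. The set $\mathcal B$ of points whose solutions stay in $G$ for all $t\ge0$ and converge to $\mathcal T$ is open. There is a smooth $V:\mathcal B\to[0,\infty)$ with compact sublevel sets and zero set $\mathcal T$ such that $L_FV\le-V$.*

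### B. Backstepping

For the cascade $\dot x=f_0(x)+g_0(x)\xi$, $\dot\xi=f_1(x,\xi)+g_1(x,\xi)u$, the construction of [1] is

$$V=V_0(x)+\frac{|\xi-k_0(x)|^2}{2\mu_V},\qquad h=h_0(x)-\frac{|\xi-k_0(x)|^2}{2\mu_h}. \tag{3}$$

Here $k_0$ satisfies the top-level Lyapunov and barrier inequalities for $V_0$ and $h_0$. The set $\{h\ge0\}$ contains the graph of $k_0$ over $\mathcal C_0$, so it projects onto $\mathcal C_0$. We seek this property for the general system (1).

### C. Strictly Safe Trajectories

Call $u\in U$ *admissible at $z$* if

$$h_0(z)>0\quad\text{or}\quad L_{F_u}h_0(z)>0.$$

Admissibility is an open condition in $\mathbb R^N\times U$, and the admissible inputs at each state form a convex set.

Open-loop inputs are piecewise continuous, with one-sided limits in $U$. A trajectory is *strictly safe* if the input and its one-sided limits are admissible at all times. For a trajectory starting in $\{h_0>0\}$, this just means that it stays there. A trajectory starting on the boundary must enter the interior transversally and then stay there. Define the *feasible set*

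$$\mathcal R=\{z:\text{some strictly safe trajectory from $z$ converges to }\mathcal T\}.$$

On a compact time interval, strict safety persists under small changes of the initial state and uniformly small changes of the input within $U$. In particular, the input may be replaced by a piecewise constant one, with an arbitrarily small change of the endpoint.

A *stabilizer* is a smooth $k:\mathbb R^N\to U$ that makes $\mathcal T$ locally asymptotically stable. Since $U$ is convex, a smooth stabilizing controller defined near $\mathcal T$ gives a stabilizer by interpolation with a constant. The *safe basin* $\mathcal B(k)$ consists of the states whose closed-loop trajectories are strictly safe and converge to $\mathcal T$.

Lemma 1 applies to $\mathcal B(k)$, with $G$ the set where $k$ is admissible. If a stabilizer exists, then $\mathcal R$ is the set of states that can be steered strictly safely into $\mathcal B(k)$ in finite time, so $\mathcal R$ is open.

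## III. Single-Step Enlargement of a Safe Basin

This section adds to a safe basin states that reach it under one constant input. We interpolate between that input and the existing controller across a thin shell around a Lyapunov level set. The interpolation may fail for trajectories that start on the level set or touch it tangentially. We therefore first perturb the level set so that these are rare on every line in a given direction.

For a unit vector $w$ and a Borel set $E\subseteq\mathbb R^N$, define the subadditive quantity

$$|E|_w=\sup_{z\in\mathbb R^N}\operatorname{length}\{s\in\mathbb R:z+sw\in E\}.$$

Let $F$ be a smooth vector field on $\mathbb R^N$ with local flow $\varphi_t$. Let $\gamma:G\to\mathbb R^N$ be smooth on an open set $G\subseteq\mathbb R^N$, and suppose that

$$\partial_w\gamma(z)\text{ and }F(\gamma(z))\text{ are linearly independent for all }z\in G. \tag{4}$$

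Given a smooth function $W$ on an open set $\mathcal B\subseteq\mathbb R^N$, let $Z(W)$ be the set of $z\in G$ satisfying at least one of the following:

- (Z1) $\gamma(z)\in\mathcal B$ and $W(\gamma(z))=0$.
- (Z2) For some $t$, the point $y=\varphi_t(\gamma(z))$ lies in $\mathcal B$ and $W(y)=L_FW(y)=0$.

This set is a countable union of compact sets.

**Lemma 2.** *Assume (4), and let $W_0$ be smooth on $\mathcal B$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^N$ of degree at most $2N+3$. Then $|Z(W_0+P)|_w=0$ for almost every $P\in\mathcal P$.*

*Proof.* Put $J=N+2$. Define $\Gamma(z,t)=\varphi_t(\gamma(z))$ on the open set where this point exists and lies in $\mathcal B$. The vectors $\partial_w\Gamma$ and $\partial_t\Gamma=F(\Gamma)$ are the images under $D\varphi_t$ of the vectors in (4), so they are independent.

The values and gradients of an element of $\mathcal P$ can be prescribed at any $J$ distinct points $y_1,\dots,y_J$. Indeed, for affine $a$, the polynomial $a(y)\prod_{i\ne j}|y-y_i|^2$ has degree at most $2J-1=2N+3$. Its value and gradient vanish at each $y_i$ with $i\ne j$, and can be chosen freely at $y_j$.

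Let $\Theta\subseteq\mathbb R^{N+1+J}$ be the open set of tuples $(z,\Delta,t_1,\dots,t_J)$ for which the points

$$y_j=\Gamma(z+j\Delta w,\,t_j),\qquad j=1,\dots,J,$$

are defined and distinct. On $\Theta\times\mathcal P$, consider the $2J$ equations

$$(W_0+P)(y_j)=0,\qquad L_F(W_0+P)(y_j)=0. \tag{5}$$

Since $F(y_j)\neq0$, their derivative with respect to $P$ is surjective. The solution set is therefore empty or a manifold of dimension

$$\dim\mathcal P+(N+1+J)-2J=\dim\mathcal P-1.$$

Its projection to $\mathcal P$ has measure zero. Fix $P$ outside this projection.

Suppose that (Z2) holds for $W=W_0+P$ on a subset of positive length of some line $z_0+\mathbb Rw$. The map $(s,t)\mapsto\Gamma(z_0+sw,t)$ is an immersion. Its domain is thus covered by countably many compact rectangles on which it is injective. For each rectangle, consider the compact set of those $s$ for which $W=L_FW=0$ at the image of some $(s,t)$ in the rectangle. One of these sets, say $I$, has positive length.

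By continuity of translation in $L^1$, the set $\bigcap_{j=1}^J(I-j\Delta)$ is nonempty for small $\Delta>0$. Hence $I$ contains a progression $s+\Delta,\dots,s+J\Delta$. The corresponding points $y_j$ are distinct by injectivity, and they solve (5). This contradicts the choice of $P$.

For (Z1), repeat the argument with all $t_j=0$ and only the first equation in (5). There are then $J$ equations and $N+1=J-1$ variables besides $P$. Again only a null set of polynomials is excluded. ∎

**Lemma 3.** *Let $k$ be a stabilizer, $Q\subset\mathcal B(k)$ a compact set, and $u\in U$. Assume (4) for $F=F_u$. Let $D\subset G$ be compact and $\tau:D\to(0,\infty)$ continuous. Suppose that, for each $z\in D$, the arc*

$$\varphi_t(\gamma(z)),\qquad 0\le t\le\tau(z), \tag{6}$$

*is defined, is strictly safe with input $u$, and ends in $\mathcal B(k)$. Then for every $\varepsilon>0$ there are a stabilizer $k'$, equal to $k$ near $Q$, and a compact set $D'\subseteq D$ such that*

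$$Q\cup\gamma(D')\subset\mathcal B(k'),\qquad |D\setminus D'|_w\le\varepsilon.$$

*Proof.* **Step 1: the level set.** Take $V$ on $\mathcal B(k)$ from Lemma 1. Choose $c>0$ with $V\le c$ on $Q$ and at all final points of the arcs (6). Put $S=\{V\le c+4\}$. By Lemma 2, there is a small polynomial $P$ such that $W=V-c-2+P$ satisfies

$$|Z(W)|_w=0,\qquad |P|<1\text{ on }S,\qquad L_{F_k}W<0\text{ on }\{c\le V\le c+4\}.$$

For $\delta\in[0,1]$, the compact set $S_\delta=\{y\in S:W(y)\le\delta\}$ satisfies

$$\{V\le c+1\}\subseteq S_\delta\subseteq\{V<c+4\}.$$

On the shell $\Sigma_\delta=\{y\in S:0\le W(y)\le\delta\}$ we have $V>c+1$, and hence $L_{F_k}W<0$. In particular, $S_0$ is forward invariant under $k$.

**Step 2: the discarded points.** Let $Z$ consist of those $z\in D$ whose arc starts in $\Sigma_0$ or contains a point of $\Sigma_0$ where $L_FW=0$. This is a compact subset of $Z(W)$.

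Let $Z^j$ be the closed $1/j$-neighborhood of $Z$. On the compact set of lines $\ell$ parallel to $w$ that meet $Z^1$, the functions $\ell\mapsto\operatorname{length}(Z^j\cap\ell)$ are upper semicontinuous and decrease to zero. By Dini's theorem they converge uniformly. Thus $Z$ has an open neighborhood $Z'$ with $|Z'|_w\le\varepsilon$. Set $D'=D\setminus Z'$.

**Step 3: the controller.** Let $A$ be the union of the arcs (6) over $z\in D'$, which is compact. There is $\delta_0\in(0,1]$ such that $\gamma(D')$ misses $\Sigma_{\delta_0}$ and $L_FW\neq0$ on $A\cap\Sigma_{\delta_0}$. Consider the compact set

$$Y=\{y\in A\cap\Sigma_{\delta_0}:L_FW(y)\le0\}.$$

At each $y\in Y$, both $u$ and $k(y)$ are admissible and make $\dot W$ strictly negative. Hence there are $\rho,\beta,M>0$ such that the closed $\rho$-neighborhood of $Y$ lies in $S$, and on it both inputs are admissible and give

$$\dot W\le-\beta,\qquad |\dot z|\le M. \tag{7}$$

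Their convex combinations have the same properties.

Fix $0<\delta<\min\{\delta_0,\rho\beta/M\}$. Choose a smooth $\chi:\mathbb R^N\to[0,1]$ that equals one on $S_0$ and zero outside $S_\delta$, and define

$$k'=\chi k+(1-\chi)u.$$

This controller takes values in $U$. It equals $k$ on the forward invariant set $S_0$, which is a neighborhood of $Q\cup\mathcal T$. Therefore $k'$ is a stabilizer and $S_0\subset\mathcal B(k')$.

**Step 4: crossing the shell.** Let $z\in D'$ with $\gamma(z)\notin S_0$. Then $\gamma(z)\notin S_\delta$. Under $k'$, the trajectory from $\gamma(z)$ follows (6) until it first meets $S_\delta$, at a point $y$. There $W(y)=\delta$ and $L_FW(y)\le0$, so $y\in Y$.

By (7), the trajectory needs time at least $\rho/M$ to leave the $\rho$-neighborhood of $Y$. It reaches $S_0$ earlier, within time $\delta/\beta$. It is strictly safe throughout, so $\gamma(z)\in\mathcal B(k')$. ∎

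## IV. Multi-Step Enlargement

We now apply Lemma 3 recursively along a piecewise constant input, starting from its last piece. To keep (4) valid at each switch, we let the switching times depend on the initial state.

For $p=1$, condition (4) cannot be initialized with $w$ along the fiber if all velocities are tangent to the fiber. Accordingly, define the closed set

$$\mathcal E=\begin{cases}\emptyset,&p\ge2,\\ \{z:\pi F_u(z)=0\text{ for all }u\in U\},&p=1.\end{cases}$$

**Lemma 4.** *Let $k$ be a stabilizer, let $Q\subset\mathcal B(k)$ and $K\subset\mathcal R\setminus\mathcal E$ be compact, and let $\varepsilon>0$. There are a stabilizer $k'$, equal to $k$ near $Q$, and a compact set $Q'$ with $Q\subseteq Q'\subset\mathcal B(k')$ such that*

$$\operatorname{vol}\big((K\setminus Q')_x\big)\le\varepsilon\quad\text{for every }x\in\mathbb R^n.$$

*Proof.* Enlarge $Q$ so that it is a neighborhood of $\mathcal T$, and fix $z^*\in K\setminus\operatorname{int}Q$. Some strictly safe trajectory takes $z^*$ into $\operatorname{int}Q$ using constant inputs $u_1,\dots,u_l$ for times $t_1,\dots,t_l>0$. Delete the pieces on which the state is at rest. By uniqueness of solutions, the velocity never vanishes on the remaining pieces.

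We may assume that $F_{u_1}(z^*)$ is independent of some coordinate vector $w$ of the $\xi$-space. This is immediate if $p\ge2$. If $p=1$, the affine map $u\mapsto\pi F_u(z^*)$ is not identically zero on $U$. It is therefore nonzero at some admissible input, because the admissible inputs form a nonempty relatively open subset of the convex set $U$. Apply that input first, for a time short enough that the rest of the trajectory keeps the properties above.

Let $\varphi^i$ be the flow of $F_{u_i}$. Near $z^*$, define $\gamma_0(z)=z$ and

$$\gamma_i(z)=\varphi^i_{\tau_i(z)}(\gamma_{i-1}(z)),\qquad \tau_i(z)=t_i+a_i\,w^\top(z-z^*).$$

We choose the numbers $a_i$ so that $\partial_w\gamma_{i-1}$ and $F_{u_i}\circ\gamma_{i-1}$ are independent at $z^*$ for every $i$. This holds for $i=1$. If it holds for some $i<l$, then

$$\partial_w\gamma_i(z^*)=v+a_iF_{u_i}(\gamma_i(z^*)),\qquad v=D\varphi^i_{t_i}\,\partial_w\gamma_{i-1}(z^*),$$

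where $v$ and $F_{u_i}(\gamma_i(z^*))$ are independent. As $a_i$ varies, this vector traces a line that misses the origin. That line meets the span of the nonzero vector $F_{u_{i+1}}(\gamma_i(z^*))$ at most once, so a suitable $a_i$ exists. Set $a_l=0$.

By continuity, the following hold on an open neighborhood of $z^*$: all the independence conditions are satisfied, each $\tau_i$ is positive, all arcs are strictly safe, and $\gamma_l$ takes values in $Q$. Choose a compact neighborhood $D$ of $z^*$ inside it.

Fix $\varepsilon'>0$ and put $D_l=D$. For $i=l,l-1,\dots,1$, apply Lemma 3 to the current stabilizer with the data $Q,u_i,\gamma_{i-1},\tau_i,D_i,\varepsilon'$. Each application gives a compact $D_{i-1}\subseteq D_i$ whose image under $\gamma_{i-1}$ lies in the new safe basin, as the next application requires. At the end, $Q\cup D_0$ lies in the safe basin and $|D\setminus D_0|_w\le l\varepsilon'$. If $D$ lies in a coordinate cube of side $R$, Fubini's theorem gives

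$$\operatorname{vol}\big((D\setminus D_0)_x\big)\le lR^{p-1}\varepsilon'\quad\text{for every }x.$$

Finitely many such sets $D$ cover $K\setminus\operatorname{int}Q$. Their construction depends on $Q$ but not on the stabilizer. Treat them one after another, adding each resulting $D_0$ to $Q$ so that later steps preserve it. For small $\varepsilon'$, the total loss in each fiber is at most $\varepsilon$. ∎

Exhausting the feasible set gives a single controller.

**Theorem 1.** *Suppose that (1) has a stabilizer. Then there are an open set $\Omega$ with $\mathcal T\subset\Omega\subseteq\mathcal R$ and a smooth controller $k:\Omega\to U$ such that:*

1. *$\Omega$ is forward invariant, $\mathcal T$ is asymptotically stable, and every trajectory in $\Omega$ is strictly safe and converges to $\mathcal T$;*
2. *$\operatorname{vol}\big((\mathcal R\setminus(\Omega\cup\mathcal E))_x\big)=0$ for every $x\in\mathbb R^n$;*
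3. *$\pi(\Omega)=\pi(\mathcal R)$.*

*Given any stabilizer $k^{(0)}$ and any compact $Q_0\subset\mathcal B(k^{(0)})$, one can also arrange that $Q_0\subset\Omega$ and $k=k^{(0)}$ near $Q_0$.*

*Proof.* Exhaust the open set $\mathcal R\setminus\mathcal E$ by compact sets $K_j\subseteq\operatorname{int}K_{j+1}$. For $j\ge1$, apply Lemma 4 to $k^{(j-1)}$, $Q_{j-1}$ and $K_j$ with tolerance $1/j$, obtaining $k^{(j)}$ and $Q_j'$. Take a Lyapunov function on $\mathcal B(k^{(j)})$ from Lemma 1. Let $Q_j$ be a sublevel set containing $Q_j'\cup\mathcal T$ in its interior. Then

$$\operatorname{vol}\big((K_j\setminus Q_j)_x\big)\le1/j\quad\text{for every }x. \tag{8}$$

The set $Q_j$ is compact and forward invariant under $k^{(j)}$, and all later controllers equal $k^{(j)}$ near it. These controllers thus define a smooth $k$ on the open set $\Omega=\bigcup_jQ_j$. Statement 1 and the last assertion hold by construction, and (8) gives statement 2.

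For statement 3, let $x\in\pi(\mathcal R)$. If the open set $(\mathcal R\setminus\mathcal E)_x$ is nonempty, it meets $\Omega_x$ by statement 2. Otherwise every $F_u$ is tangent to $\{x\}\times\mathbb R^p$ on its relatively open subset $\{x\}\times\mathcal R_x$. Take a strictly safe trajectory that starts in this subset and converges to $\mathcal T$. It stays in $\mathcal R$, so by uniqueness of solutions it stays over $x$. It eventually enters $\Omega$, and hence $x\in\pi(\Omega)$. ∎

**Remark 1.** No strictly safe controller succeeds outside $\mathcal R$, even a time-varying or dynamic one, as long as it generates piecewise continuous inputs. For $p\ge2$, Theorem 1 therefore attains the largest possible volume in every fiber.

## V. Joint CLF and CBF Backstepping

This section attaches certificates to the controller of Theorem 1 and then specializes to strict-feedback systems. As in (3), the barrier function is $h_0$ minus a nonnegative penalty. Here the penalty is a function of $V$.

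**Theorem 2.** *Under the standing assumptions of Section II, the following are equivalent.*

*(a) System (1) has a stabilizer, and for each $x\in\mathcal C_0$ there is a strictly safe trajectory that starts at some $(x,\xi)$ and converges to $\mathcal T$.*

*(b) For each compact $X\subseteq\mathcal C_0$ there is a certificate with $X\subseteq\pi(\mathcal C)$.*

*In particular, for compact $\mathcal C_0$, condition (a) is necessary and sufficient for a certificate with $\pi(\mathcal C)=\mathcal C_0$.*

*If (a) holds, the certificates can all use the controller of Theorem 1 and one function $V$. They can be chosen to satisfy*

$$h=h_0-\theta(V),\qquad \dot V\le-V,\qquad \dot h>-\lambda h,$$

*with a smooth $\theta\ge0$ and a constant $\lambda>0$. Given also a compact $K\subset(\mathcal R\setminus\mathcal E)\cap\{h_0\ge0\}$ and $\varepsilon>0$, one can require*

$$\operatorname{vol}\big((K\setminus\mathcal C)_x\big)\le\varepsilon\quad\text{for every }x. \tag{9}$$

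*Proof.* Assume (a). Take $\Omega$, $k$, $K_j$ and $Q_j$ from the proof of Theorem 1, and take $V$ on $\Omega$ from Lemma 1. The increasing open sets $\pi(\operatorname{int}Q_j)$ cover $\mathcal C_0$. Choose $j$ with $X\subseteq\pi(Q_j)$, $K\subseteq K_j$ and $1/j\le\varepsilon$. Then choose $c>0$ with $V\le c$ on $Q_j$.

On the compact set $S=\{V\le c+2,\ h_0\ge0\}$, the closed-loop derivative $\dot h_0$ is positive wherever $h_0=0$. Hence $\dot h_0+\lambda h_0>0$ on $S$ for some $\lambda>0$. Let $\chi$ be smooth and nondecreasing, equal to zero on $(-\infty,c]$ and to one on $[c+1,\infty)$. With $\Lambda>\max_Sh_0$, define

$$\theta(v)=\Lambda v^\lambda\chi(v),\qquad h=h_0-\theta(V),$$

$$\mathcal D=\{z\in\Omega:V<c+2,\ \dot h_0+\lambda h_0>0\}.$$

We have $h<0$ where $c+1\le V\le c+2$. The safe set is therefore $\mathcal C=\{V\le c+1,\ h\ge0\}$, which is compact. It lies in $\{h_0\ge0\}$ and contains $Q_j\cap\{h_0\ge0\}$. This gives $X\subseteq\pi(\mathcal C)\subseteq\mathcal C_0$, and (8) gives (9). Also $h=h_0>0$ on $\mathcal T$. Finally, $\theta'\ge0$ and $v\theta'(v)\ge\lambda\theta(v)$, so on $\mathcal D$,

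$$\dot h+\lambda h\ \ge\ \dot h_0+\lambda h_0+V\theta'(V)-\lambda\theta(V)\ >\ 0.$$

Conversely, assume (b). Fix $x\in\mathcal C_0$ and take a certificate for $X=\{x\}$. Its controller yields a stabilizer, and all trajectories from $\mathcal C$ stay in $\mathcal C$ and converge to $\mathcal T$. It remains to show that they are strictly safe.

Let $z\in\mathcal C$ with $h_0(z)=0$. Then $z$ minimizes $h_0$ on $\mathcal C$. Since $dh_0(z)\ne0$, we must have $h(z)=0$. By (2), $\dot h(z)>0$, and in particular $dh(z)\ne0$. The Lagrange multiplier rule gives $dh_0(z)=\mu\,dh(z)$ with $\mu>0$. Thus $\dot h_0(z)>0$. ∎

For layered systems, feasibility can be checked at the top level. Consider

$$\begin{aligned}\dot\xi_i&=f_i(z_i)+g_i(z_i)\nu_i,\qquad i=0,\dots,r,\\ \dot\eta&=q(z_r,\eta,u),\end{aligned} \tag{10}$$

where $r\ge1$, $\xi_0=x$ and $z_i=(\xi_0,\dots,\xi_i)$. Here $\nu_i=(\xi_{i+1},u_i)$ for $i<r$, $\nu_r=u_r$, and $u=(u_0,\dots,u_r)$. The state $\eta$ and the inputs $u_i$ with $i<r$ may be absent. We take $U=\mathbb R^m$ and $\mathcal T=\{0\}$, and assume that:

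- all maps are smooth, and the $f_i$ and $q$ vanish at the origin;
- $g_i$ has full row rank for $i\ge1$;
- $q$ is affine in $u$, and $|q|\le b(z_r,u)(1+|\eta|)$ for some continuous $b$.

Without $\eta$, this is the mixed relative degree cascade of [1]. The internal dynamics of $\eta$ may be unstable. The top-level condition is:

**(T)** From each $x\in\mathcal C_0$, the system $\dot x=f_0(x)+g_0(x)\nu_0$ has a strictly safe open-loop trajectory converging to $0$.

**Theorem 3.** *Suppose that (10) satisfies these assumptions and has a stabilizer. Then the equivalent conditions of Theorem 2 hold if and only if (T) holds.*

*If (T) holds and $\eta$ is absent, the set $\Omega$ of Theorem 1 satisfies $\operatorname{vol}(\mathbb R^p\setminus\Omega_x)=0$ for every $x$ with $h_0(x)>0$, except possibly for $x=0$ when $p=1$.*

*Proof.* Projecting trajectories to the top level shows that (T) is necessary.

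Assume (T), let $k$ be a stabilizer, and fix $x\in\mathcal C_0$. A piecewise constant $\nu_0$ steers $x$ strictly safely as close to $0$ as desired. Append a short piece with $\nu_0=0$, which is admissible near $0$. Then smooth each jump by convex interpolation over a short interval. Convexity and openness of admissibility preserve strict safety. We obtain a smooth $\nu_0$ on an interval $[0,T]$ that vanishes near $T$, with $x(T)$ arbitrarily small.

For $i=1,\dots,r$, define recursively

$$\nu_i=g_i^\dagger(\dot\xi_i-f_i)+(I-g_i^\dagger g_i)\psi_i, \tag{11}$$

where $g_i^\dagger=g_i^\top(g_ig_i^\top)^{-1}$ and $\psi_i(t)$ is any smooth function vanishing near $T$. Since $g_i\nu_i=\dot\xi_i-f_i$, this gives a smooth solution of the $\xi_i$-equations.

Near $T$ we have $\dot x=f_0(x)$ and $\xi_1=0$. By induction in (11), each $\xi_i$ is there a fixed smooth function of $x$ that vanishes at $x=0$. Hence $z_r(T)$ is arbitrarily small.

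Set $\eta(T)=0$ and integrate the $\eta$-equation backward, as in stable inversion [18]. The growth bound ensures that the solution exists on $[0,T]$. The full trajectory is strictly safe, and it ends in $\mathcal B(k)$ if $x(T)$ is small enough. Thus $x\in\pi(\mathcal R)$.

Now suppose that $\eta$ is absent and $h_0(x)>0$. Fix any full state over $x$, and let $\hat\nu_i(t)$ be the virtual inputs along its solution with $u=0$, for small $t$. Modify $\nu_0$ on a short initial interval, keeping it smooth and uniformly bounded, so that it equals $\hat\nu_0$ near $t=0$. This preserves strict safety and moves $x(T)$ arbitrarily little. Choose $\psi_i=\hat\nu_i$ near $t=0$. By induction, (11) gives $\nu_i=\hat\nu_i$ there, so the trajectory starts at the chosen state. Hence $\mathcal R_x=\mathbb R^p$.

For $p\ge2$, Theorem 1 completes the proof. For $p=1$, the velocity $\dot x$ is affine in $\xi$, so $\mathcal E_x$ is empty, a point, or all of $\mathbb R$. In the last case the top level cannot leave $x$, and (T) forces $x=0$. ∎

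**Remark 2.** A stabilizer exists if the linearization of (10) at the origin is stabilizable. Without $\eta$, it also exists if the top level has a smooth local stabilizing controller vanishing at $0$, by ordinary Lyapunov backstepping.

The hypotheses of [1, Sec. V] imply (T) when $h_0$ is a top-level CBF. Indeed, the controller assumed there keeps $h_0$ positive, because its class $\mathcal K$ function is Lipschitz. From the boundary, one first applies an input with $\dot h_0>0$ for a short time. Section VI shows that (T) is strictly weaker.

The top-level design in [1] gives up asymptotic stability in exchange for smoothness at $x=0$. For one lower layer this can be avoided if the final controller may be singular at the origin of the full state. The local part of the next argument adapts the desingularized and flattened Lyapunov functions of [19], [20].

**Proposition 1.** *In (10), let $r=1$, with $u_0$ and $\eta$ absent, and assume (T). Suppose that near $x=0$ there are a positive definite $C^1$ function $V_0$ and a continuous $k_0$ with $k_0(0)=0$ such that $dV_0\,(f_0+g_0k_0)<0$ for $x\ne0$. Then there are an open neighborhood $\Omega$ of the origin with $\mathcal C_0\subseteq\pi(\Omega)$ and a controller, smooth on $\Omega\setminus\{0\}$, for which statement 1 of Theorem 1 holds with $\mathcal T=\{0\}$. Solutions that reach the origin are stopped there, and the controller may be unbounded near the origin.*

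*Proof.* Work on a product of small closed balls that contains the graph of $k_0$ over the first ball. Choose smooth maps $\kappa_j$ with $|\kappa_j-k_0|\le2^{-j}$. Let $\phi\ge0$ be smooth and convex, vanishing exactly on $(-\infty,0]$. For $c_j>0$ decreasing fast enough, the function

$$H(x,\xi)=\sum_{j\ge1}c_j\,\phi\big(|\xi-\kappa_j(x)|^2-4^{-j}\big)$$

is smooth. It is nonnegative and convex in $\xi$, and it vanishes exactly when $\xi=k_0(x)$. Thus $V=V_0+H$ is positive definite.

Off the graph of $k_0$, convexity gives $\partial_\xi H\ne0$, so some input makes $\dot V<0$. On the graph, $dH=0$, so $\dot V=\dot V_0<0$ unless $x=0$. A partition of unity, as in [21], gives a controller that is smooth on a punctured neighborhood of the origin and makes $\dot V<0$ there.

Let $\mathcal T'\subset\{h_0>0\}$ be a small compact sublevel neighborhood of the origin for $V$. Cutting off the controller inside $\operatorname{int}\mathcal T'$ gives a stabilizer for the target $\mathcal T'$. The lifting argument of Theorem 3 steers some state over each $x\in\mathcal C_0$ strictly safely into $\mathcal T'$. Apply Theorem 1 with this target and $Q_0=\mathcal T'$, and then restore the original controller inside $\mathcal T'$. Every trajectory eventually enters a sublevel neighborhood of $\mathcal T'$ on which the original controller acts, so it converges to the origin. ∎

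## VI. Examples

We first show that the design freedom in Theorem 2 is needed when there is a bounded obstacle. The argument is the familiar topological obstruction to global navigation (compare [11]), applied to a graph in the full state space.

**Proposition 2.** *Let $\mathcal T=\{0\}$, and let $\mathcal O$ be a bounded component of $\{x:h_0(x)<0\}$. Let a locally Lipschitz controller make the origin asymptotically stable. There is no continuous $\sigma:\partial\mathcal O\to\mathbb R^p$ such that every trajectory from its graph keeps $x$ in $\mathcal C_0$ and converges to the origin. Moreover, every certificate with $\partial\mathcal O\subseteq\pi(\mathcal C)$ has a nonconvex fiber $\mathcal C_x$.*

*Proof.* Suppose that $\sigma$ exists, and fix $x_o\in\mathcal O$. With $\varphi$ the closed-loop flow, the maps $x\mapsto\pi\varphi_t(x,\sigma(x))$ on $\partial\mathcal O$ avoid $x_o$. At $t=0$ the map is the identity, which has Brouwer degree one on $\mathcal O$ with respect to $x_o$. As $t\to\infty$ the maps converge uniformly to the constant $0\neq x_o$, which has degree zero. This contradicts homotopy invariance.

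Suppose now that all fibers $\mathcal C_x$ over $\partial\mathcal O$ are convex and nonempty. The map $x\mapsto\mathcal C_x$ has compact graph. Cellina's approximate selection theorem [22] then gives a continuous $\sigma$ with graph in any prescribed neighborhood of $\mathcal C$. By Lemma 1 and the proof of Theorem 2, the safe basin of the certificate's controller is such a neighborhood. This contradicts the first claim. ∎

The safe set of (3) contains a continuous graph over $\mathcal C_0$, and so does any enlargement of it. With a bounded obstacle, no locally Lipschitz controller can safely stabilize the origin from all of such a set. The same degree argument with $p=0$ excludes a locally Lipschitz safe stabilizer of the top level on $\mathcal C_0$. Applied to $\dot x=u$ outside a disk, it shows that Theorem 2 fails without the assumption $p\ge1$.

**Example 1 (obstacle avoidance with bounded input).** Consider

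$$\dot x=\xi,\qquad\dot\xi=u,\qquad |u|\le\bar u,$$

with $x\in\mathbb R^n$, $n\ge2$, and any $\bar u>0$. Suppose that $\{x:h_0(x)>0\}$ is connected and contains the goal $x=0$. This includes the double integrator and circular obstacle of [1, Example 1]. A linear controller near the origin gives a stabilizer.

Join any $x\in\mathcal C_0$ to $0$ by a smooth path $\beta:[0,1]\to\mathcal C_0$ that lies in the interior for $s>0$ and is constant near $s=1$. If $x$ is on the boundary, let the path enter transversally. For large $T$, the trajectory $x(t)=\beta(t/T)$ satisfies the input bound. Thus condition (a) of Theorem 2 holds.

Every compact set of collision-free positions is therefore covered by a CBF safe set from which *all* closed-loop trajectories converge to the goal. At each position, the controller of Theorem 1 succeeds from almost every velocity that admits a strictly safe maneuver to the goal.

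**Example 2 (unstable internal dynamics).** Consider a normalized cart-pole with acceleration input,

$$\dot x=\xi_1,\qquad\dot\xi_1=u,\qquad\dot\eta_1=\eta_2,\qquad\dot\eta_2=\sin\eta_1-u\cos\eta_1,$$

with $\eta\in\mathbb R^2$, $|u|\le\bar u$ and $h_0(x)=1-x^2$. There are three lower-level states and one input, so the rank hypothesis of [1] fails. Backstepping through the cart alone leaves the upright pendulum unstable.

The linearization at the origin is controllable, so a stabilizer exists. Move the cart along a slow path as in Example 1, and integrate the pendulum backward from $\eta(T)=0$. This verifies condition (a). For every $\bar u>0$, there is therefore a certificate whose safe set projects onto the whole track $[-1,1]$. From this set the cart stays on the track and the full state converges to the upright equilibrium.

## VII. Conclusion

For smooth control-affine systems with convex input sets and an interior target, joint CLF-CBF certificates exist over all compact sets of safe top-level states exactly when the target is locally smoothly stabilizable and each such fiber contains a strictly feasible state. With fibers of dimension at least two, one smooth static controller also recovers the feasible part of every fiber up to a null set.

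Where its hypotheses hold, the construction of [1] keeps the advantages of closed-form expressions and globally valid inequalities. Our certificates hold near a compact safe set, and Theorem 1 gives no guarantee outside $\Omega$. Bounding the derivatives of the controller in terms of the tolerance in (9), and computing the certificates efficiently, remain open.
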